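# Coupling Exploration and Exploitation Can Cost Softmax Policy Gradient a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-reinforcement learning agent must learn both to gather information and to use it. Liu et al. (2021) argued that training the two skills end-to-end creates a chicken-and-egg problem, and proposed DREAM to separate them. We determine the worst-case size of this problem for tabular softmax policy gradient with bounded step sizes and no exploration bonus.

On a family with $k$ exploration steps and $\mathrm{poly}(k)$ problems, end-to-end training earns at most half the optimal return for a number of iterations that is a **tower of $k$ exponentials**. This holds with exact gradients, and with probability $0.99$ with sampled gradients, even if the initial policy explores optimally 90% of the time. From that same start, with a suitably small step size, polynomially many trials suffice if either skill is frozen at its optimum. They also suffice for DREAM.

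For exact gradients, the height of the tower is optimal up to an additive constant. Finally, we show that decoupled objectives are not a general cure: on a slightly different family, exact-gradient DREAM suffers the same tower.

## 1 Introduction

An agent that has worked in many related environments ought to know where to look when it enters a new one. Picture a delivery robot in an unfamiliar building. People near the entrance offer rough directions, and a complete map hangs at the end of the corridor. The map is worth more, but only to a robot that can read it. A robot trained on delivery success learns to follow the rough directions first. It then stops walking to the map, and so it stops practicing how to read one.

Liu et al. (2021) identified this circular dependence as a central obstacle in meta-reinforcement learning (meta-RL). Their algorithm, DREAM, uses problem IDs to learn which information the task needs. It then rewards exploration for recovering that information. Their formal evidence for the obstacle is a tabular example with $M$ problems and uniformly random data collection. There DREAM needs $O(M\log M)$ samples, and end-to-end Q-learning needs $\Omega(M^3\log M)$.

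That gap is polynomial in the size of the instance. The analysis also fixes the data distribution, so it omits the feedback in which poor exploitation drives good exploration away. Two questions remain. How much can this feedback cost, and does decoupling the objectives remove it?

We answer both for tabular softmax policy gradient with step sizes at most one.

1. **Coupling can cost a tower.** With $k$ exploration steps and polynomially many problems, end-to-end training can stall for a tower of $k$ exponentials, using exact or sampled gradients (Theorem 1).
2. **Each half is easy.** Take the same family, a warm start covered by the lower bound, and exact gradients or small steps. Then either skill is learned in polynomial time when the other is frozen at its optimum. DREAM learns both in polynomial time (Theorem 2).
3. **The tower is the worst case.** With exact gradients and step sizes bounded away from zero, every instance with $L$ decisions per trial is solved within a tower of height $L$ (Theorem 3). Adding a shared bias to the logits can make failure permanent (Proposition 4).
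4. **DREAM can fall into the same trap.** If the rough directions carry task-relevant information, exact-gradient DREAM with an on-policy decoder also stalls for a tower (Theorem 5).

These results concern one training rule. The lower bounds do not cover entropy bonuses, $\epsilon$-greedy exploration, replay, or preconditioned updates such as natural gradient and Adam.

## 2 Related Work

Many end-to-end meta-RL methods apply policy gradient to the return of a whole trial (Duan et al., 2016; Wang et al., 2016; Stadie et al., 2018). The chicken-and-egg explanation of their failures, and the decoupled objectives that we analyze, are due to Liu et al. (2021). Schaul et al. (2019) study related plateaus that arise when a learner controls its own data. Kwon et al. (2021) show that revealing the problem after each episode can help exponentially in latent MDPs. Our family is statistically easy with or without IDs, so its difficulty lies entirely in the training dynamics.

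For exact softmax policy gradient, Agarwal et al. (2021) prove global convergence when the start distribution covers all states. Mei et al. (2020) obtain an $O(1/t)$ rate with a constant that depends on the optimization path. Robertson et al. (2025) prove that sampled REINFORCE converges to optimality in finite-horizon MDPs. Laroche and Tachet des Combes (2021) relate convergence to the total update weight that each state receives, and observe stalling on a chain with a deceptive reward. Our "clocks" are these weights.

The strongest earlier lower bound that we know for this method is $S^{2^{\Omega(1/(1-\gamma))}}$ iterations, for $S$ states and discount $\gamma$ (Li et al., 2021). It is doubly exponential in the effective horizon, and it holds even with uniform restarts. We study a fixed start, since a meta-RL trial cannot begin from an arbitrary history. To our knowledge, no tower lower bound for softmax policy gradient, or matching upper bound, was known. The oracle lower bounds of Paczolay et al. (2026) concern the different goal of reaching a stationary point.

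The closest precedent for our construction is in tree search. Coquelin and Munos (2007) show that UCT can need a tower of exponentials on a chain whose exit rewards decrease with depth; see also Orseau and Munos (2024). We borrow the shape of their chain and the idea of composing one logarithm per level. For UCT, the logarithm comes from an explicit confidence bonus. Here it must be derived from noisy gradient dynamics. Moreover, from our warm start the chain misleads the learner only because exploitation is still being learned.

## 3 Preliminaries

We write $\sigma(x)=1/(1+e^{-x})$, and $\exp^{(k)}$ for the $k$-fold composition of $\exp$. Logarithms are natural.

**Meta-reinforcement learning.** A trial draws a problem $\mu$ and runs one exploration episode and one exploitation episode in it. We allow the two episodes to begin in different states, as happens when a goal is announced only in the second. The objective is $J=\mathbb E[R]$, where $R\in[-1,1]$ is the exploitation return.

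To the agent, a trial is a finite acyclic MDP that pays $R$ at the end. Its states are histories, or summaries of histories that keep the process Markov.

**End-to-end training.** The policy is $\pi(a\mid s)\propto e^{\theta(s,a)}$, with one logit for each state and action. Iteration $t$ samples $n$ independent trials and applies REINFORCE (Williams, 1992):

$$
\theta_{t+1}(s,a)=\theta_t(s,a)+\frac{\eta_t(s)}{n}\sum_{i:\ \text{trial } i\text{ visits }s}\big(R_i-b_t(s)\big)\big(\mathbf 1\{\text{trial } i\text{ takes }a\text{ at }s\}-\pi_t(a\mid s)\big).\tag{1}
$$

The step size $\eta_t(s)$ is $\eta_t\in(0,1]$ at exploitation states and $\eta_t/\kappa$ at exploration states. The parameter $\kappa\ge1$ allows exploration to be slowed down. The step sizes $\eta_t$ and the baselines $b_t(s)\in[-1,1]$ may depend on earlier iterations.

Let $P_t(s)$ be the probability of visiting $s$, and let $\mathrm{Adv}_t=Q_t-V_t$ be the advantage function. The expected increment in (1) is

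$$
\eta_t(s)\,P_t(s)\,\pi_t(a\mid s)\,\mathrm{Adv}_t(s,a).\tag{2}
$$

*Exact gradients*, written $n=\infty$, use (2) as the update.

**Decoupled training.** DREAM first finds a code $z$ for the problem ID that minimizes $I(z;\mu)$, subject to permitting optimal exploitation. It then trains exploration together with a decoder $q(z\mid s)$, where $s$ is the state at the end of exploration.

Our codes are fair bits, and the decoder is a tabular softmax. It is trained by gradient ascent on $\log q(z\mid s)$ over the current batch, with step size $\eta_t$. Exploration follows (1) with $R$ replaced by $\log(2q(z\mid s))$. This is the sum of DREAM's information-gain rewards, with no step penalty. At test time, the code is sampled from the decoder and passed to the exploitation policy.

## 4 Coupling Exploration and Exploitation

We first define the family of problems and then describe how it traps end-to-end training.

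### 4.1 The Corridor Family

There are $M$ equally likely problems, with $M$ divisible by four. Problem $\mu$ has two signs $z_\mu,y_\mu\in\{\pm1\}$, and each of the four sign patterns occurs equally often.

**Exploitation** is a single choice $a\in\{\pm1\}$. It earns $a\,r_\mu$, where

$$r_\mu=(2z_\mu+y_\mu)/3.$$

The best action is $z_\mu$, and its mean return is $2/3$.

**Exploration** starts in cell $k$ of a corridor with cells $k,k-1,\dots,0$. In each cell $j\ge1$ there are two actions.

- *Advance* moves to cell $j-1$.
- *Exit* ends the episode with a hint $o\in\{\pm1\}$, which equals $y_\mu$ with probability $1-\frac1{2j+4}$.

Cell $0$ holds the map, which displays $\mu$ and ends the episode.

The policy therefore has $k$ corridor states, $2k$ hint states $(j,o)$, and $M$ map states. At a hint state, $\mathbb E[r_\mu\mid j,o]=o\,v_j$, where

$$v_j=\frac{j+1}{3(j+2)},\qquad g_j:=v_j-v_{j-1}=\frac1{3(j+1)(j+2)}.$$

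We use the same formula to set $v_0=1/6$. Every exit is worth less than $1/3$, and the map is worth $2/3$.

Exploitation and decoder logits always start at zero. The **warm start** gives each exit probability $1/(10k)$, so it reaches the map with probability at least $0.9$.

DREAM's first stage is easy on this family. A code that permits optimal exploitation must determine $z_\mu$, so the code $z=z_\mu$ is optimal. One exploitation reward from problem $\mu$ reveals $z_\mu$. Thus $\lceil M\log(2M/\delta)\rceil$ trials with IDs solve this stage exactly, with probability at least $1-\delta/2$.

### 4.2 How the Trap Closes

The following description is informal; the proofs are in the appendix.

Define the *clock* of a cell as its accumulated visit probability, weighted by step size. A hint has two values and is learned quickly. The map has $M$ values, so it stays nearly worthless until its clock is of order $M$.

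Until then, exiting beats advancing at every cell. Each use of *advance* lowers its logit by a roughly fixed amount, so its probability falls exponentially in the number of times it has been used. The clock of cell $j-1$ is therefore only about the logarithm of the clock of cell $j$. After $t$ iterations, the map has received about $\log\log\cdots\log t$ units of practice, with $k$ logarithms.

DREAM escapes because the hints are independent of $z$. No amount of practice can give an exit a positive score, so the exits cannot overtake the map while the decoder learns.

## 5 Analysis

### 5.1 The Cost of Coupling

**Theorem 1.** *For each $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $k\ge1$, $\kappa\ge1$ and $M\ge(2\kappa k)^C$. Run (1) on the corridor family with any batch size $n\le\infty$, any step sizes in $(0,1]$, and any baselines in $[-1,1]$. Suppose that every initial exit probability is at least $1/(10k)$. Then, with probability at least $1-\delta$,*

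$$J(\theta_t)\le\frac13\qquad\text{for all }\ t\le\exp^{(k)}\!\Big(\frac{M}{C\kappa k^2}\Big).$$

The theorem covers both the uniform policy and the warm start. Already for $k=1$, where a trial consists of two binary decisions, the delay is exponential in $M/\kappa$. Slowing exploration by a factor $\kappa$ increases the required number of problems only polynomially. We have not tried to reduce $C$.

### 5.2 Either Half Alone, and DREAM, Converge in Polynomial Time

**Theorem 2.** *There is an absolute constant $C$ with the following property. For $\epsilon,\delta\in(0,1)$, put $\tau=C(M+\kappa k)\epsilon^{-1}\log(2k/\epsilon)$. On the corridor family, use the warm start and a constant step size $\eta\le1$ with $\eta/n\le\delta/(C\tau^4)$. After $\lceil\tau/\eta\rceil$ iterations, each of the following has return at least $2/3-\epsilon$ with probability at least $1-\delta$:*

*(a) update (1), with exploration frozen to always advance;*

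*(b) update (1), with exploitation frozen at the Bayes-optimal rule, which plays $o$ after a hint and $z_\mu$ after the map;*

*(c) DREAM, with its first stage solved as in Section 4.1.*

The condition on $\eta/n$ is automatic for exact gradients. With $n=1$ and $\eta=\delta/(C\tau^4)$, all three procedures use $O(\tau^5/\delta)$ trials. Theorem 1 applies to these same hyperparameters. Thus each skill is easy to learn once the other is known, while learning them together takes a tower.

### 5.3 The Tower Is the Worst Case

**Theorem 3.** *Consider any acyclic MDP with a fixed start, $S$ nonterminal states, at most $A$ actions per state, at most $L$ decisions per trajectory, and a final return in $[-1,1]$. Run the exact update (2), with all step sizes in $[\eta,1]$ for some $\eta>0$. Let the initial logits lie in $[-B,B]$, where $B\ge1$. For $\epsilon\in(0,1]$, the policy is $\epsilon$-optimal at every iteration*

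$$t\ge\exp^{(L)}\!\Big(\frac{200\,SALB}{\eta\epsilon}\Big).$$

The corridor family has $L=k+1$. For exact gradients, the lower and upper bounds are therefore towers of heights $k$ and $k+1$, each with a polynomial on top.

Theorem 3 shows that, for tabular policies, the apparent local optima are very long plateaus. This depends on the absence of shared parameters.

**Proposition 4.** *Let $k=2$. Give action $a$ in cell $j$ the logit $\theta(j,a)+\phi(a)$, where the shared bias $\phi$ starts at zero and is trained by REINFORCE with the exploration step size. Keep the other training assumptions of Theorem 1. For each $\delta\in(0,1)$ there is a constant $C$ such that, if $M\ge C\kappa$, then with probability at least $1-\delta$ the return is at most $1/3$ at every iteration.*

The bias does not change the set of policies that can be represented. Related failures under linear parametrizations appear in Mei et al. (2023).

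### 5.4 The Decoder Has Its Own Chicken-and-Egg Problem

Now change the hints so that they concern $z_\mu$. At exit $j$, let $o=z_\mu$ with probability $\chi_j>1/2$, chosen so that $I(o;z)=v_j$. The optimal code and the optimal return are unchanged.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $M\ge(2\kappa k)^C$. Run DREAM on the modified family with the optimal code and exploitation policy, the warm start, exact gradients, and any step sizes in $(0,1]$. Its return is at most $1/2$ for all $t\le\exp^{(k)}\big(M/(C\kappa k^2)\big)$.*

Separate objectives thus leave one dependence in place. The decoder learns only where exploration goes, and exploration goes where the decoder already succeeds.

## 6 Conclusion

For tabular softmax policy gradient, coupling exploration and exploitation can turn two polynomial-time learning problems into one that takes a tower of exponentials. With exact gradients, the height of this tower is essentially the worst possible. DREAM removes the delay on our family when the hints are independent of its code, and can suffer the same delay when they are informative.

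We have not proved a matching upper bound for sampled gradients. It also remains open how much coupling can cost when training uses replay or adaptive optimizers.

## References

Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

Coquelin, P.-A. and Munos, R. Bandit algorithms for tree search. *UAI*, 2007.

Duan, Y., Schulman, J., Chen, X., Bartlett, P., Sutskever, I., and Abbeel, P. RL²: Fast reinforcement learning via slow reinforcement learning. arXiv:1611.02779, 2016.

Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. RL for latent MDPs: Regret guarantees and a lower bound. *NeurIPS*, 2021.

Laroche, R. and Tachet des Combes, R. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*, 2021.

Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.

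Liu, E. Z., Raghunathan, A., Liang, P., and Finn, C. Decoupling exploration and exploitation for meta-reinforcement learning without sacrifices. *ICML*, 2021.

Liu, J., Li, W., and Wei, K. Elementary analysis of policy gradient methods. arXiv preprint, 2024.

Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

Mei, J., et al. Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*, 2023.

Orseau, L. and Munos, R. Super-exponential regret for UCT, AlphaGo and variants. arXiv preprint, 2024.

Paczolay, G., Papini, M., Metelli, A. M., Harmati, I., and Restelli, M. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

Robertson, S., et al. REINFORCE converges to optimal policies with any learning rate. *NeurIPS*, 2025.

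Schaul, T., Borsa, D., Modayil, J., and Pascanu, R. Ray interference: A source of plateaus in deep reinforcement learning. arXiv preprint, 2019.

Stadie, B., et al. The importance of sampling in meta-reinforcement learning. *NeurIPS*, 2018.

Wang, J. X., et al. Learning to reinforcement learn. arXiv:1611.05763, 2016.

Williams, R. J. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

## A Proofs

### A.1 Notation and a Noise Bound

We write $\Delta$ for the increment from iteration $t$ to $t+1$, and omit the time index when it is clear.

At a state $s$ with actions $a,a'$, the *gap toward $a$* is $\xi=\theta(s,a)-\theta(s,a')$. Then $\pi(a\mid s)=\sigma(\xi)$. Put

$$m_s(t)=\sum_{i<t}\eta_iP_i(s)\,\sigma(\xi_i)\sigma(-\xi_i).$$

At an exploitation state, (1) and (2) give

$$\Delta\xi=2\big(Q(s,a)-Q(s,a')\big)\Delta m_s+\Delta N_s,\tag{3}$$

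where $N_s$ is a martingale starting at zero. At an exploration state, (3) holds with $\kappa\Delta\xi$ on the left. We call the conditional mean of an increment its *drift*.

**Lemma 6.** *For $\alpha\in(0,1]$ and $\delta'\in(0,1)$, with probability at least $1-\delta'$,*

$$N_s(t)\ge-\alpha\,m_s(t)-\frac{16}{\alpha}\log\frac1{\delta'}\qquad\text{for all }t.$$

*Proof.* For $n=\infty$ we have $N_s=0$. Otherwise, $\Delta N_s$ is a sum of $n$ conditionally independent copies of $(2\eta_t/n)(X-\mathbb EX)$, where

$$X=\mathbf 1\{s\text{ visited}\}\,(R-b_t(s))\,(\mathbf 1\{a\text{ taken}\}-\sigma(\xi)).$$

Here $|X|\le2$ and $\mathbb EX^2\le4P(s)\sigma(\xi)\sigma(-\xi)$. Let $\lambda=\alpha/16$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $\eta_t\le1$, we obtain

$$\mathbb E\big[e^{-\lambda\Delta N_s}\mid\text{past}\big]\le e^{16\lambda^2\Delta m_s}.$$

Hence $\exp(-\lambda N_s-16\lambda^2m_s)$ is a nonnegative supermartingale starting at one. By Ville's inequality, it ever exceeds $1/\delta'$ with probability at most $\delta'$. ∎

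For cell $j$ of the corridor, we use the following notation:

- $x_j$ is the gap toward exiting, and $p_j=\sigma(-x_j)$ is the probability of advancing.
- $P_j$ is the probability of reaching the cell.
- $V_j$ is the value of the cell, and $U_j$ is the value of its exit.

The clock of the cell and its quantity $m_j$ are

$$c_j(t)=\sum_{i<t}\eta_iP_j(i),\qquad m_j(t)=\sum_{i<t}\eta_iP_j(i)\,p_j(i)\,(1-p_j(i)).$$

Note that $P_{j-1}=P_jp_j$, that $c_k(t)\le t$, and that $J=V_k$.

### A.2 Proof of Theorem 1

Define

$$\delta_j=\frac{\delta}{12j^2},\qquad \ell_j=48\log\frac1{\delta_j},\qquad \rho_j=2e^{\ell_j}\Big(3\ell_j+3\log\frac2{g_j}+1\Big),\qquad\beta_j=3\rho_j+\frac{\ell_j}{g_j}.$$

These depend only on $j$ and $\delta$, and they grow at most polynomially in $j$. Let $\Lambda=\delta M/24-1$, which is positive when $C$ is large. Let $t^*\le\infty$ be the first time at which $c_0\ge\Lambda$.

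**Step 1: the map has low value until $t^*$.** Let $u_\mu$ be the gap toward $+1$ at map state $\mu$. Let $G(t)$ be the total absolute movement of all these gaps up to time $t$.

A trial that reaches the map moves one gap by at most $4\eta_t/n$. Therefore $\mathbb E[\Delta G\mid\text{past}]\le4\Delta c_0$, and the same bound holds for exact gradients. Summing over $t<t^*$ gives $\mathbb E\,G(t^*)\le4(\Lambda+1)$.

By Markov's inequality, $G(t^*)\le8(\Lambda+1)/\delta=M/3$ with probability at least $1-\delta/2$. On this event, for $t\le t^*$,

$$V_0=\frac1M\sum_\mu r_\mu\tanh(u_\mu/2)\le\frac{G(t)}{2M}\le\frac16=v_0.$$

We always have $U_i\le v_i$, and $V_j$ is a convex combination of $V_0,U_1,\dots,U_j$. Hence

$$V_j\le v_j\qquad\text{for }0\le j\le k\text{ and }t\le t^*.\tag{4}$$

In particular, $J\le1/3$ until $t^*$. It remains to bound $t^*$ from below.

Apply Lemma 6 with $\delta'=\delta_j$ to both hint states of cell $j$, taking $\alpha=1/3$. Apply it also to cell $j$ itself, taking $\alpha=g_j/3$. The total failure probability is at most $3\sum_j\delta_j<\delta/2$. From now on, assume that all these bounds hold, together with (4).

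**Step 2: hints are learned quickly.** Fix a hint state $(j,o)$. Let $u$ be its gap toward the action $o$, and let $e_o=\sigma(-u)$ be its error probability. Its update weight is $w=\eta_tP_j(1-p_j)/2$. Its quantity $m$ satisfies $\Delta m=w\,e_o(1-e_o)$.

The two Q-values differ by $2v_j\ge1/3$. So (3) and Lemma 6 give

$$u(t)\ge m(t)/3-\ell_j.$$

This has two consequences. First, $1-e_o\ge e^{-\ell_j}/2$, so $w\,e_o\le2e^{\ell_j}\Delta m$. Second, $e_o>g_j/2$ is possible only while $m<3\ell_j+3\log(2/g_j)$. Since $\Delta m\le1$, we conclude that

$$\sum_t w\,e_o\,\mathbf 1\{e_o>g_j/2\}\le\rho_j.\tag{5}$$

**Step 3: the exit gap grows.** We have $U_j=v_j(1-e_{+}-e_{-})$ and $v_j\le1/3$. By (4), for $t\le t^*$,

$$U_j-V_{j-1}\ge\frac23g_j-\frac13\sum_o e_o\mathbf 1\{e_o>g_j/2\}.$$

Also $\Delta m_j\le2w$. By (5), the accumulated drift of $\kappa x_j$ is therefore at least $\frac43g_jm_j-\frac83\rho_j$. Its noise is at least $-\frac13g_jm_j-\ell_j/g_j$. Adding the two gives

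$$\kappa\big(x_j(t)-x_j(0)\big)\ge g_jm_j(t)-\beta_j\qquad\text{for }t\le t^*.\tag{6}$$

**Step 4: each cell takes a logarithm.** Put $\alpha_j=g_j/\kappa$ and $B_j=\beta_j+\log(10k)$. The initialization gives $x_j(0)\ge-\log(10k)$, so (6) implies $x_j\ge\alpha_jm_j-B_j$. Thus

$$p_j\le e^{B_j-\alpha_jm_j},\qquad 1-p_j\ge e^{-B_j}/2.$$

Since $\Delta m_j\le p_j\Delta c_j\le1$ and $\alpha_j\le1/2$, the first inequality gives

$$\Delta\big(e^{\alpha_jm_j}\big)\le2\alpha_j\,e^{\alpha_jm_j}\Delta m_j\le e^{B_j}\Delta c_j.$$

Summing over time yields $\alpha_jm_j\le B_j+\log(1+c_j)$. The second inequality gives $c_{j-1}\le2e^{B_j}m_j$. Consequently, for $t\le t^*$,

$$c_{j-1}(t)\le D_j\log\big(3+c_j(t)\big),\qquad\text{where } D_j=\frac{2e^{B_j}(B_j+1)}{\alpha_j}.\tag{7}$$

**Step 5: iterate.** Let $D=\max_jD_j$. For a constant $C_1$ depending only on $\delta$,

$$D_1\le C_1\kappa k^2,\qquad\log(3D)\le\log\kappa+(2k)^{C_1}.$$

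Set $Y=\Lambda/(3D_1)$. When $C$ is large enough, the assumption on $M$ gives both $Y\ge\log(3D)$ and $Y\ge M/(C\kappa k^2)$.

Suppose that $t^*$ is finite, and evaluate all clocks at $t^*$. Then $c_0\ge3D_1Y$. Whenever $c_{j-1}\ge3D_jY'$ with $Y'\ge\log(3D)$, inequality (7) gives

$$c_j\ge e^{3Y'}-3\ge9D^2e^{Y'}-3\ge3De^{Y'}.$$

By induction, $c_j\ge3D\exp^{(j)}(Y)$ for every $j\ge1$. Therefore $t^*\ge c_k\ge\exp^{(k)}(Y)$. ∎

### A.3 Proof of Theorem 2

**Lemma 7.** *Suppose that $|\xi_t-\bar\xi_t|\le1$, where $\bar\xi_t$ is nonnegative and nondecreasing. Suppose also that $\Delta\bar\xi_t\ge\nu\,\sigma(-\xi_t)$ for $t\ge t_1$, where $\nu>0$. For $\epsilon'\in(0,1)$, we have $\sigma(-\xi_t)\le\epsilon'$ whenever*

$$t\ge t_1+\frac{9\,(1+\log(1/\epsilon'))}{\nu\epsilon'}.$$

*Proof.* If the conclusion fails at such a time $t$, then $\bar\xi_t<1+\log(1/\epsilon')$. For all $i\le t$ we then have $\xi_i<2+\log(1/\epsilon')$, and so $\sigma(-\xi_i)\ge\epsilon'/9$. This gives $\bar\xi_t\ge(t-t_1)\nu\epsilon'/9$, a contradiction. ∎

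Let $T=\lceil\tau/\eta\rceil$ and $\zeta=1/(100\tau)$. Note that $\eta T\le2\tau$. All claims below concern times $t\le T$.

**Noise.** At most $M+3k\le\tau$ gaps are trained. The martingale part of each has conditional variance at most $16\eta^2/n$ per iteration, provided that returns lie in $[-1,1]$. Decoder gaps satisfy this variance bound unconditionally.

In case (c), stop the corridor martingales as soon as some decoder martingale exceeds $\zeta$ in absolute value. We check next that returns lie in $[-1,1]$ until then. By Doob's maximal inequality and a union bound, all the martingales stay in $[-\zeta,\zeta]$, except with probability

$$\tau\cdot\frac{32\tau\eta}{n\zeta^2}\le\frac\delta2.$$

Assume this event. In case (c), assume also that the first stage succeeded.

**Decoder values in case (c).** At a hint state, $z$ is a fair bit. The drift of the decoder gap $u$ is therefore

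$$-\eta P(s)\tanh(u/2)=-\lambda_tu\qquad\text{for some }\lambda_t\in[0,1/2].$$

Let $N$ be its martingale part and put $\bar u=u-N$. Then $\bar u_{t+1}=(1-\lambda_t)\bar u_t-\lambda_tN_t$. Hence $|\bar u|\le\zeta$ and $|u|\le2\zeta$.

At a map state, the gap toward $z_\mu$ has nonnegative drift, so it is at least $-\zeta$. Since $\log(2\sigma(u))\ge-|u|$, all returns lie in $[-2\zeta,\log2]$. Jensen's inequality gives $U_j\le0$. Thus $V_{j-1}-U_j\ge-2\zeta$.

**The map remains likely in cases (b) and (c).** Let $\xi_j=-x_j$ be the gap toward advancing. Its drift is

$$\frac{2\eta}{\kappa}\,P_jp_j\,\sigma(-\xi_j)\,(V_{j-1}-U_j).\tag{8}$$

We claim that $\xi_j\ge\xi_j(0)-1/2$ for every $j$. While this holds, each exit has probability at most $e^{1/2}/(10k)\le1/(6k)$. The map is then reached from every cell with probability at least $5/6$.

In case (b), this gives $V_{j-1}-U_j\ge\frac56\cdot\frac23-\frac13>\frac15$. The drift is positive, and the claim follows by induction on time.

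In case (c), the negative drifts total at most $\eta T\zeta\le1/50$, and the noise is at most $\zeta$. The claim follows here too.

**The map is learned in cases (a) and (c).** Let $u$ be the gap toward $z_\mu$ at a map state. Its drift is nonnegative, so $u\ge-\zeta$ and $\sigma(u)\ge1/4$. The drift equals

$$\frac{4\eta|r_\mu|}{M}\sigma(u)\sigma(-u)\ \text{ in case (a)},\qquad\frac{2\eta P_0}{M}\sigma(-u)\ \text{ in case (c)}.$$

Both are at least $\frac{\eta}{3M}\sigma(-u)$. Apply Lemma 7, with $\bar\xi$ equal to the accumulated drift. Every map state errs with probability at most $\epsilon/4$ from some time $t_1=O\big(M\log(2/\epsilon)/(\eta\epsilon)\big)$ onward.

**The exits close in cases (b) and (c).** In case (c), after time $t_1$,

$$V_{j-1}-U_j\ge\tfrac56\log\tfrac32-2\zeta\ge\tfrac15.$$

In case (b), the bound $1/5$ holds from the start. So in both cases (8) is then at least $\frac{\eta}{3\kappa}\sigma(-\xi_j)$.

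Apply Lemma 7 with $\bar\xi$ equal to $\xi_j(0)$ plus the accumulated positive drifts. For large $C$, every exit has probability at most $\epsilon/(4k)$ at time $T$.

In all three cases, and in every problem, the final policy reaches the map and plays $z_\mu$ with probability at least $1-\epsilon/2$. Its return is therefore at least $2/3-\epsilon$. ∎

### A.4 Proof of Theorem 3

We use two standard properties of the exact update (Agarwal et al., 2021; J. Liu et al., 2024).

First, the sum of the logits at a state is constant, because $\sum_a\pi(a)\mathrm{Adv}(a)=0$. We center the logits so that this sum is zero. They then start in $[-2B,2B]$.

Second, $V_t(s)$ is nondecreasing in $t$ for every $s$. Indeed, each $\Delta\theta(s,a)$ has the sign of $\mathrm{Adv}_t(s,a)$, so

$$\sum_a\pi_t(a\mid s)\,e^{\Delta\theta(s,a)}\,\mathrm{Adv}_t(s,a)\ge0.$$

Thus $\pi_{t+1}$ has nonnegative mean advantage at every state, and backward induction gives $V_{t+1}\ge V_t$.

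Now fix a state $s$ and an action $a^\circ$. Write

$$w_t=\eta_t(s)P_t(s),\qquad c(t)=\sum_{i<t}w_i,\qquad c^\circ(t)=\sum_{i<t}w_i\pi_i(a^\circ).$$

We call $c$ the clock of $s$. Since $|\mathrm{Adv}(a)|\le2(1-\pi(a))$, every action satisfies

$$|\Delta\theta(a)|\le\min\{2w_t\pi_t(a),\ 1/2\}.$$

The first lemma shows that no action is used less than logarithmically often.

**Lemma 8.** *Let $Y\ge2B$ and suppose that $c^\circ(t)\le Y$. Then all logits at $s$ are at least $-6Y$ through time $t$, and $c(t)\le AYe^{6AY}$.*

*Proof.* Through time $t$, we have $\theta(a^\circ)\ge-2B-2Y\ge-3Y$.

Consider any other logit $\theta(a)$. When it drops below $-3Y$, it overshoots by at most $1/2$. While it stays below $-3Y$, we have $\pi(a)\le\pi(a^\circ)$, so it falls by at most a further $2c^\circ(t)\le2Y$. Every logit is therefore at least $-6Y$.

The logits sum to zero, so each is at most $6(A-1)Y$. Hence $\pi(a^\circ)\ge e^{-6AY}/A$ throughout, which gives the bound on $c(t)$. ∎

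The second lemma shows that an advantage cannot last for long.

**Lemma 9.** *Suppose that all logits at $s$ are at least $-Y$ at time $t_0$, where $Y\ge0$. Suppose also that $\mathrm{Adv}_i(a^\circ)\ge\omega$ for $t_0\le i<t$, where $\omega\in(0,1]$. Then*

$$c(t)-c(t_0)\le A\,(9e^Y/\omega)^A.$$

*Proof.* Let $Z_i=\sum_ae^{\theta_i(a)}$. The update satisfies

$$e^{-\theta_i(a)}\Delta\theta_i(a)=\frac{w_i\,\mathrm{Adv}_i(a)}{Z_i}.$$

For $x\in[0,1/2]$ we have $e^{-x}\le1-x/2$. So $e^{-\theta(a^\circ)}$ decreases by at least $\omega w_i/(2Z_i)$ at step $i$. It starts at most at $e^Y$ and remains positive, so

$$\sum_{i=t_0}^{t-1}\frac{w_i}{Z_i}\le\frac{2e^Y}{\omega}.\tag{9}$$

For $|x|\le1/2$ we have $e^{-x}\le1+2|x|$. So each $e^{-\theta(a)}$ increases by at most $4w_i/Z_i$ at step $i$. By (9), it never exceeds $\Gamma=9e^Y/\omega$ during the interval.

Because the logits sum to zero, $Z_i\le A\Gamma^{A-1}$. Multiplying (9) by this bound proves the lemma. ∎

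**The induction.** Put $\omega=\epsilon/(3L)$ and $K=16AS/(\eta\omega)$. Define $Y_0=2B$ and $Y_{h+1}=e^{KY_h}$. We prove the following claim by induction on $h$:

> If at most $h$ decisions remain at $s$, and the clock of $s$ is at least $Y_h$ at time $t$, then $V_t(s)\ge V^*(s)-3h\omega$.

Terminal states have no error, which gives the case $h=0$. For the inductive step, let $a^\circ$ be optimal at $s$, and set $Y=SY_h/(\eta\omega)$. Suppose that $c(t)\ge Y_{h+1}=e^{16AY}$.

By Lemma 8, there is a first time $t_0\le t$ at which $c^\circ(t_0)\ge Y$. Also $c^\circ(t_0)\le Y+1\le2Y$. Applying Lemma 8 with $2Y$ shows that all logits are at least $-12Y$ at time $t_0$, and that $c(t_0)\le e^{14AY}$.

Consider a nonterminal successor that follows $(s,a^\circ)$ with probability at least $\omega/S$. From time $t_0$ on, its clock is at least $\eta(\omega/S)Y=Y_h$, so the inductive hypothesis applies to it. The remaining nonterminal successors have total probability at most $\omega$, and each has error at most $2$. Hence

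$$Q_i(s,a^\circ)\ge V^*(s)-3h\omega-2\omega\qquad\text{for all }i\ge t_0.$$

Since $Y\ge1/\omega\ge3$, we have

$$A\,(9e^{12Y}/\omega)^A\le e^{15AY}<c(t)-c(t_0).$$

Lemma 9 therefore gives a time $i\in[t_0,t)$ with $\mathrm{Adv}_i(s,a^\circ)<\omega$. At that time, $V_i(s)\ge V^*(s)-3(h+1)\omega$. Values never decrease, so the claim follows.

The start state has clock at least $\eta t$, so $t\ge Y_L/\eta$ suffices. Finally, $X_h=2KY_h$ satisfies $X_{h+1}=2Ke^{X_h/2}\le e^{X_h}$. Therefore

$$Y_L/\eta\le X_L\le\exp^{(L)}(4KB)=\exp^{(L)}\!\Big(\frac{192\,SALB}{\eta\epsilon}\Big).\qquad∎$$

### A.5 Proof of Proposition 4

Let $x_j$ still denote the gap in the cell's own parameters $\theta(j,\cdot)$. The update of the shared bias is the sum of the updates of the two cells. The gap that determines the policy at cell $j$ is therefore

$$\tilde x_j=x_j+\sum_{i=1}^2\big(x_i-x_i(0)\big),\qquad p_j=\sigma(-\tilde x_j).$$

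Define $m_j$ using these probabilities. Equation (3) and Lemma 6 then hold for $x_j$ as before, and so do Steps 1–3 of Appendix A.2. Thus (4) and (6) hold with probability at least $1-\delta$.

Put $\alpha=g_2/\kappa$ and $B'=\log20+2(\beta_1+\beta_2)$. Until $t^*$, inequality (6) gives

$$\tilde x_1\ge\alpha m_2-B',\qquad\tilde x_2\ge-B'.$$

Consequently,

$$\Delta c_0=\eta_tp_2p_1\le2e^{2B'}e^{-\alpha m_2}\Delta m_2.$$

Since $\Delta m_2\le1$, comparison with an integral gives $\sum_te^{-\alpha m_2}\Delta m_2\le2/\alpha$. Hence $c_0\le4e^{2B'}\kappa/g_2$ through time $t^*$.

If $M\ge C\kappa$ for a large enough $C$, this bound is less than $\Lambda$. Then $t^*=\infty$, and (4) holds forever. ∎

### A.6 Proof of Theorem 5

Use the notation of Appendix A.2 with $\delta=1/2$. The values $U_j$ and $V_j$ now refer to DREAM's exploration score. We verify (4) and (6) for this score.

**The map.** The decoder gaps $u_\mu$ toward $z_\mu$ are nonnegative, and they satisfy $\sum_\mu u_\mu\le2c_0$. Since $\log(2\sigma(u))\le u/2$, for $t\le t^*$ we have

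$$V_0\le\frac1{2M}\sum_\mu u_\mu\le\frac{\Lambda+1}{M}\le\frac16.\tag{10}$$

**The hints.** By symmetry, both hint states of cell $j$ have the same decoder gap $u$ toward $o$. The value of the exit is

$$U_j=f(u)=\chi_j\log(2\sigma(u))+(1-\chi_j)\log(2\sigma(-u)).$$

The function $f$ is concave, with $f'(u)=\chi_j-\sigma(u)$. Its maximum is $I(o;z)=v_j$, attained at $u^*=\log\frac{\chi_j}{1-\chi_j}$. Together with (10), this proves (4).

A hint with accuracy $0.9$ carries more than $1/3$ nat. Hence $\chi_j<0.9$ and $u^*<\log9$.

Let $w=\eta_tP_j(1-p_j)/2$. The decoder update is $u\mapsto u+2wf'(u)$. This map is increasing and fixes $u^*$, so $u$ increases from zero and stays at most $u^*$. Concavity gives $v_j-U_j\le u^*f'(u)$. Therefore

$$\sum_t2w\,(v_j-U_j)\le u^*\sum_t\Delta u\le(\log9)^2<5.$$

Using (4) and $\Delta m_j\le2w$, we obtain

$$\kappa\big(x_j(t)-x_j(0)\big)\ge2g_jm_j(t)-10\qquad\text{for }t\le t^*.$$

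This implies (6), because $\beta_j\ge10$. Steps 4 and 5 of Appendix A.2 now give $t^*\ge\exp^{(k)}\big(M/(C\kappa k^2)\big)$.

**The return.** Until $t^*$, the exploitation return after the map is at most $\frac1{2M}\sum_\mu u_\mu\le1/6$, by (10). After exit $j$, the return is

$$\tfrac23(2\chi_j-1)(2\sigma(u)-1)\le\tfrac23(0.8)^2<\tfrac12.$$

The overall return is an average of these quantities, so it is at most $1/2$. ∎
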